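# On the decay of the minimal point-to-line distance for points in convex position

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a result of Liu and Wang: if a finite set in the unit disk has \(m\ge 3\) points in convex position, then one of its points lies within \(2\sin^2(\pi/m)\) of the line through two others. The proof pushes the points out to the circle of radius 2 and looks at the closest pair. It uses only the inequality \(\|x+y\|^2\ge 4\langle x,y\rangle\) and the pigeonhole principle. We also derive the link with singular values of submatrices, and we show that, among sets in convex position, only the inscribed regular polygons attain the bound.

*Keywords:* Combinatorial geometry; convex position; singular values; spherical codes.

*AMS Subject Classifications:* 52C10, 52A40, 15A18

## 1. Introduction

A matrix with more rows than columns has many square submatrices, and one can ask how close to singular the worst of them must be. Liu and Wang [5] related this question, for matrices of size \(n+3\) by \(n\) with bounded rows, to a variant of Heilbronn's triangle problem in which heights replace areas. For distinct points \(P_1,\dots,P_n\) in the closed unit disk, let \(d(i,j,k)\) be the distance from \(P_i\) to the line \(P_jP_k\), where the three indices are always distinct. We say that points are in *convex position* if they all lie on the boundary of their own convex hull.

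The main result of [5] is the quadratic decay of \(\min d(i,j,k)\) under a convexity assumption, and it appears there in three forms. Lemma 4.2 gives the bound \(C/n^2\) for points in convex position. Lemma 4.4 gives \(C/(n-s)^2\) when \(s\) exceptional points are allowed. Lemma 4.7 gives the sharp bound \(2\sin^2(\pi/n)\) for points in convex position.

The arguments in [5] sum the sides and the angles of the polygon. They use the Crofton formula and the Cauchy–Schwarz inequality for the order of decay, and a deformation of the polygon, Jensen's inequality and Lagrange multipliers for the constant. Averaging over sides and angles is also the standard method for the analogous question on areas; see Rényi and Sulanke [8] and, recently, Trela [9]. The order \(n^{-2}\) can also be deduced from the approximation theorems of Dudley [3] and of Bronshtein and Ivanov [2], and Reisner, Schütt and Werner [7] studied the effect of deleting one vertex of a polytope. For points that all lie on the unit circle, the optimality of the regular polygon also appears in Jiang et al. [4].

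The contribution of this paper is one short argument for all three forms of the result, including the sharp constant. It needs no perimeter bound, no sum over the angles of the polygon and no optimization. Two of its ingredients are borrowed. Sending boundary points along outer normals to a larger sphere is the device of [2, 3], and adding a monotone map to the identity in order to spread points apart goes back to Minty [6]. What we add is the observation that, with the altitudes as normals and with radius exactly 2, this construction loses nothing. No cited result is used in the proofs. We do not address Conjecture 4.12 of [5], which concerns arbitrary point sets.

The sections are arranged as follows. In Sec. 2, we prove a lemma on separated points, and in Sec. 3, we deduce the main theorem; these two proofs are the whole argument. In Sec. 4, we return to matrices, and in Sec. 5, we examine the extremal configurations.

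## 2. A Lemma on Separated Points in the Unit Ball

We begin with the following lemma. The main theorem needs only the case \(p=2\).

**Lemma 2.1.** *Let \(P_1,\dots,P_m\) lie in the closed unit ball of \(\mathbb R^p\), and let \(h>0\). Suppose that there are unit vectors \(u_1,\dots,u_m\) with*
\[
\langle u_i,P_i-P_j\rangle\ge h\qquad\text{for all } i\ne j. \tag{2.1}
\]
*Then there are points \(Q_1,\dots,Q_m\) of norm 2 with \(\|Q_i-Q_j\|^2\ge 8h\) for all \(i\neq j\).*

**Proof.** Let \(Q_i=P_i+t_iu_i\) be the point where the ray from \(P_i\) in the direction \(u_i\) meets the sphere of radius 2 about the origin. Then \(t_i\ge\|Q_i\|-\|P_i\|\ge1\). For \(i\ne j\), put \(x=P_i-P_j\) and \(y=t_iu_i-t_ju_j\). Since \(\|x+y\|^2-4\langle x,y\rangle=\|x-y\|^2\ge0\), we have
\[
\|Q_i-Q_j\|^2\ge4\langle x,y\rangle
=4t_i\langle u_i,P_i-P_j\rangle+4t_j\langle u_j,P_j-P_i\rangle\ge 8h. \tag{2.2}
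\]
\(\Box\)

## 3. Decay Rate for Points in Convex Position

Now we can prove the main theorem.

**Theorem 3.1.** *Let \(P_1,\dots,P_n\) be distinct points in the closed unit disk, and suppose that \(m\ge3\) of them are in convex position. Then*
\[
\min_{i,j,k}d(i,j,k)\le 2\sin^2\frac{\pi}{m}\le\frac{2\pi^2}{m^2}. \tag{3.1}
\]

**Proof.** Let \(h\) be the minimum. We may assume \(h>0\). Then no three points are collinear, so the \(m\) points, say \(P_1,\dots,P_m\), are the vertices of a convex polygon.

The line through the two neighbors of a vertex \(P_i\) has \(P_i\) on one side, at distance at least \(h\). By convexity, every other vertex is on the line or on the opposite side. Hence the unit normal \(u_i\) of this line that points toward \(P_i\) satisfies (2.1).

Lemma 2.1 gives \(m\) points on the circle of radius 2 whose squared mutual distances are at least \(8h\). Two of them subtend an angle of at most \(2\pi/m\) at the center, so their distance is at most \(4\sin(\pi/m)\). Therefore \(8h\le16\sin^2(\pi/m)\). \(\Box\)

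**Remark 3.2.** The case \(m=n\) gives Lemmas 4.2 and 4.7 of [5], and the case \(m=n-s\) gives Lemma 4.4 of [5], with \(C=2\pi^2\). In particular, if \(s\le\lambda n\) with \(\lambda<1\), then
\[
\min_{i,j,k}d(i,j,k)\le\frac{2\pi^2}{(1-\lambda)^2n^2}. \tag{3.2}
\]
The condition \(\lambda<1\) is implicit in [5], where this estimate is deduced from the bound \(C/(n-s)^2\).

**Remark 3.3.** The shortest form of the classical method that we know is the following. By the monotonicity of the perimeter of convex sets, the sides \(\ell_i\) sum to at most \(2\pi\), and the exterior angles \(\theta_i\) sum to \(2\pi\). So \(\ell_i+\theta_i\le4\pi/m\) for some \(i\), and \(h\le \ell_i\sin\theta_i\le4\pi^2/m^2\).

This relies on the perimeter theorem and misses (3.1) by a factor of at least 2. One can reach (3.1) along these lines by combining the maximal perimeter of a convex \(m\)-gon in a disk, a sharp inequality for the height of a triangle, the inequality of the means and the concavity of the sine. In our proof, (2.2) replaces all of these steps.

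**Remark 3.4.** The proof above also closes a gap. The proof of Lemma 4.7 in [5] obtains, by Lagrange multipliers, the inequality
\[
\sum_{i=1}^n s_i(x_i+y_i)\le4n\sin^2\frac{\pi}{n},
\]
in which all quantities are nonnegative and \(s_ix_i=d(i+1,i,i+2)\). The critical point found there is not a maximum, and this inequality can fail. Take \(P_1=(1,0)\), \(P_2=(0,1)\), \(P_3=(-1,0)\), and put the other points on the lower unit semicircle. The left side is at least \(d(2,1,3)=1\), while the right side is less than 1 for \(n\ge40\).

## 4. Duality and Decay Rates for Matrices of Size \(n+r\) by \(n\)

For completeness, we give the passage from point sets to singular values, following the duality idea of [5, Sec. 3]. Let \(N=n+r\) with \(n,r\ge1\), and let \(A\) be a real \(N\) by \(n\) matrix whose rows \(a_i\) have norm at most 1. Put
\[
\mu(A)=\min_{|S|=n}\sigma_n(A_S), \tag{4.1}
\]
where \(A_S\) consists of the rows indexed by \(S\) and \(\sigma_n\) is the smallest singular value. Since \(\dim\ker A^{\mathsf T}\ge r\), we can fix an \(N\) by \(r\) matrix \(B\) with orthonormal columns and \(A^{\mathsf T}B=0\). Its rows \(b_i\in\mathbb R^r\) satisfy \(\sum_i\|b_i\|^2=r\).

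**Lemma 4.1.** *For every unit vector \(v\in\mathbb R^r\) and every set \(T\) of \(r\) row indices,*
\[
\mu(A)\le2\sum_{i\in T}|\langle b_i,v\rangle|. \tag{4.2}
\]

**Proof.** The unit vector \(z=Bv\) has entries \(z_i=\langle b_i,v\rangle\), and \(\sum_i z_ia_i=0\). Let \(S\) be the complement of \(T\), and put \(\eta=\sum_{i\in T}|z_i|\) and \(\sigma=\sigma_n(A_S)=\sigma_n(A_S^{\mathsf T})\). Then
\[
\sigma\|z_S\|\le\Big\|\sum_{i\in S}z_ia_i\Big\|=\Big\|\sum_{i\in T}z_ia_i\Big\|\le\eta. \tag{4.3}
\]
Also \(\sigma\le1\), because the columns of \(A_S^{\mathsf T}\) have norm at most 1, so \(\sigma\|z_T\|\le\eta\). Adding the two estimates and using \(\|z_S\|+\|z_T\|\ge1\) gives \(\sigma\le2\eta\). \(\Box\)

From this we obtain two decay rates, the first of which is Lemma 2.4 of [5].

**Corollary 4.2.**

(i) *If \(r=2\), then \(\mu(A)\le8\pi N^{-3/2}\).*

(ii) *Let \(r=3\). Suppose that \(m\ge4\) rows of \(B\) have the form \(b_i=c_i(P_i,1)\), where \(c_i\in\mathbb R\) and the \(P_i\) are distinct points of the unit disk in convex position. Then \(\mu(A)\le16\sqrt6\,\pi^2m^{-5/2}\).*

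**Proof.** (i) More than \(N/2\) rows satisfy \(\|b_i\|^2\le4/N\). Two of them lie on lines through the origin that make an angle of at most \(2\pi/N\). Let \(T\) index these two rows, and let \(v\) be normal to one of the lines. The sum in (4.2) is then at most \((2/\sqrt N)(2\pi/N)\).

(ii) Since \(\sum c_i^2\le3\), more than \(m/2\) of the given rows satisfy \(c_i^2\le6/m\). By Theorem 3.1, three of these have \(d(i,j,k)\le8\pi^2/m^2\). Write the line \(P_jP_k\) as \(\langle u,x\rangle=\gamma\) with \(\|u\|=1\), and take \(T=\{i,j,k\}\) and \(v=(u,-\gamma)/\sqrt{1+\gamma^2}\). Two terms of the sum in (4.2) vanish, and the third is at most \(\sqrt{6/m}\cdot8\pi^2/m^2\). \(\Box\)

## 5. Extremal Configurations

In this section, we read off the cases of equality from (2.2).

**Lemma 5.1.** *In the construction of Lemma 2.1, if \(\|Q_i-Q_j\|^2=8h\) for some \(j\neq i\), then \(P_i=Q_i/2\).*

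**Proof.** Equality in (2.2) forces \(t_i=1\). Then \(\|P_i+u_i\|=2\) with \(\|P_i\|\le1=\|u_i\|\), so \(P_i=u_i=Q_i/2\). \(\Box\)

**Proposition 5.2.** *A set of \(n\ge3\) points in convex position in the closed unit disk has \(\min d(i,j,k)=2\sin^2(\pi/n)\) if and only if it is the vertex set of a regular \(n\)-gon inscribed in the unit circle.*

**Proof.** For points on the unit circle, the law of sines gives
\[
d(i,j,k)=\tfrac12\|P_i-P_j\|\,\|P_i-P_k\|. \tag{5.1}
\]
For the regular \(n\)-gon, the minimum of this expression is \(2\sin^2(\pi/n)\).

Conversely, if \(h=2\sin^2(\pi/n)\), the points \(Q_i\) in the proof of Theorem 3.1 are at least \(4\sin(\pi/n)\) apart. Hence they are equally spaced, and adjacent ones have squared distance \(8h\). Lemma 5.1 gives \(P_i=Q_i/2\) for all \(i\). \(\Box\)

Since Lemma 2.1 holds in every dimension, it has one more consequence. For \(p,n\ge2\), let \(\rho\) be the largest possible minimal distance among \(n\) unit vectors in \(\mathbb R^p\). A configuration attaining \(\rho\) is an *optimal spherical code*, and a *rattler* in it is a point whose distance from every other point exceeds \(\rho\).

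**Proposition 5.3.** *For any \(P_1,\dots,P_n\) in the closed unit ball of \(\mathbb R^p\),*
\[
\min_i\operatorname{dist}\big(P_i,\operatorname{conv}\{P_j:j\ne i\}\big)\le\frac{\rho^2}{2}. \tag{5.2}
\]
*Every optimal spherical code attains equality. If no optimal spherical code with these parameters has a rattler, then no other configuration attains equality.*

**Proof.** Let \(h\) be the left side, which we may assume is positive. Let \(u_i\) be the unit vector directed toward \(P_i\) from the nearest point of \(\operatorname{conv}\{P_j:j\ne i\}\). The hyperplane through that point normal to \(u_i\) supports the hull, so (2.1) holds. By Lemma 2.1, the unit vectors \(Q_i/2\) have squared mutual distances at least \(2h\). Thus \(2h\le\rho^2\).

If the \(P_i\) form an optimal spherical code, then \(\langle P_i,P_i-P_j\rangle=\frac12\|P_i-P_j\|^2\ge\rho^2/2\) for \(j\ne i\). Taking convex combinations over \(j\) gives \(h\ge\rho^2/2\).

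Finally, if \(h=\rho^2/2\), then the \(Q_i/2\) form an optimal spherical code. If it has no rattler, Lemma 5.1 gives \(P_i=Q_i/2\) for all \(i\). \(\Box\)

**Remark 5.4.** Configurations of unit vectors that maximize the left side of (5.2) are called softmax codes in [4], where they are conjectured to coincide with the optimal spherical codes. This was proved for \(p=2\) and for \(n\le p+1\) in [4], and for \(p+2\le n\le2p\) in [1]. Proposition 5.3 shows that every optimal spherical code is a softmax code. It gives the converse when the optimal spherical codes have no rattlers, and we make no claim about the converse otherwise.

## References

[1] J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule and Y. Xie, Neural collapse in the orthoplex regime, arXiv:2603.20587 (2026).

[2] E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Math. J.* **16** (1975) 852–853.

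[3] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974) 227–236.

[4] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You and Z. Zhu, Generalized neural collapse for a large number of classes, arXiv:2310.05351 (2023).

[5] Y. Liu and Y. Wang, On the decay of the smallest singular value of submatrices of rectangular matrices, *Asian-Eur. J. Math.* **9** (2016).

[6] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962) 341–346.

[7] S. Reisner, C. Schütt and E. Werner, Dropping a vertex or a facet from a convex polytope, *Forum Math.* **13** (2001) 359–378.

[8] A. Rényi and R. Sulanke, Über die konvexe Hülle von \(n\) zufällig gewählten Punkten, *Z. Wahrsch. Verw. Gebiete* **2** (1963) 75–84.

[9] D. Trela, The smallest vertex triangle in a fixed polygon, arXiv:2611.33233 (2026).
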